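\documentclass{article}
\usepackage[english]{babel}
\usepackage[margin=2.5cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\LR}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\by}{\mathbf{y}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Which Confirmation-Time Promises Can a Bitcoin Fee Estimator Keep?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fee estimator inspects the mempool and quotes a fee together with a promise, such as confirmation within 50 minutes with probability 95\%. We ask which promises can be kept, conditionally on the history at arrival, when the traffic itself follows the quotes. We work in the Cram\'er-Lundberg model, where blocks of size 1 are found by a Poisson process $Z$ of rate 1 and users arrive as a fluid of rate $c$.

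For real-valued fees that are fixed on arrival, and finitely many classes of users, we characterise the feasible promises exactly. It is optimal to insert each class at a fixed depth in the mempool. For a single deadline $d$, the smallest miss probability that can be promised is $\expec[(1-Z(d)/(cd))^+]$.

For a single deadline and fixed $c<1$, we then optimise over all non-anticipating ways of filling blocks. As $d\to\infty$, the smallest miss probability is $\exp(-Id-(\kappa+o(1))d^{1/3})$, with $I=1-c+c\log c$ and $\kappa=\frac12(9\pi^2c\log^2c)^{1/3}$. Hence no fee bumping or redesign of the fee market improves on the exponent $I$ attained by fixed fees. Reordering does gain a stretched-exponential factor, whose constant comes from non-colliding random walks.
\end{abstract}

\tableofcontents

\section{Introduction}
A Bitcoin user who wants a payment confirmed by a deadline usually leaves the choice of the fee to a wallet. G\"undlach, Stoepker, Kapodistria and Resing \cite{GSKR} give a model-based way to make this choice. The pending weight with a fee above a given level grows linearly and drops by one unit at each block, so the confirmation time is the time to ruin in a Cram\'er-Lundberg (CL) model. Their estimator reads the starting level from the current mempool. It returns the cheapest fee for which the (approximated) probability of missing the deadline is below 5\%.

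This calculation concerns one transaction and treats the slope of the CL model as given. If the estimator is widely used, the transactions that overtake a user are those to which the same estimator later makes the same promise. The promises then compete, and it is not clear that any estimator can keep them all. We determine when this is possible.

\begin{description}
\item[\textbf{The exact answer for fixed fees.}] Suppose that finitely many classes of users each ask for a bound on a quantile, the mean, or another increasing functional of their confirmation time. Theorem \ref{thm:fixed} shows that these promises can be kept with fees fixed on arrival if and only if they hold in a CL model whose slope depends on the level in a prescribed way. For one class, last-come-first-served (LCFS) is optimal and the maximal load has a closed form.

\item[\textbf{The limit for every mechanism.}] Fee bumping, or a different rule for building blocks, allows transactions to be reordered after arrival. For one deadline $d$ and fixed load $c<1$, Theorem \ref{thm:main} gives the first two terms, as $d\to\infty$, of the logarithm of the optimal miss probability over all such mechanisms. The first term is that of LCFS. The second has order $d^{1/3}$, and we find its constant.

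\item[\textbf{Consequences for practice.}] The case study in \cite{GSKR} uses a deadline of five block times and a 5\% miss probability, and reports loads up to $0.89$. In the CL model, fixed fees can keep this promise only up to a load of about $0.54$. No mechanism can keep it at a load of $0.71$ or more.
\end{description}

\subsection{Relation to the established literature}
The CL description of the mempool goes back to Koops \cite{Koops}, and is derived from a batch-service queue in \cite{GSKR}. Bai et al.\ \cite{Bai} optimise the timing and fee of a strategic user who observes the mempool. Equilibrium fees are studied in \cite{HLM,SeoKim,Aronoff}, and by Kamada and Noda \cite{KN}, whose equilibrium bids rise with the backlog and so produce an LCFS order. These works ask what users will bid. We ask which guarantees are feasible at any price, so our impossibility results hold whatever the incentives are.

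The closest ideas come from queue design. Hassin \cite{Hassin} showed that LCFS induces socially optimal behaviour. Scarsini and Shmaya \cite{SS} characterise all regimes with this property through the states in which a newcomer may be placed last, and our proof of Theorem \ref{thm:fixed} also turns on the deepest position given to a newcomer. Leshno \cite{Leshno} designs waiting lists in which the expected wait does not depend on the queue length found on arrival. Choosing a fee by its depth in the mempool is an option in the Electrum wallet, and CL models with a level-dependent slope are classical \cite{AA}. Our contribution here is that such rules exhaust the feasible promises.

Work on optimal delay tails \cite{SR,YS} and on deadlines with reneging \cite{KLRS} averages over the state found on arrival. Under that criterion and with light tails, first-come-first-served (FCFS) has the best decay rate, while preemptive LCFS has the busy-period rate, the worst among work-conserving disciplines \cite{NZ}. For promises that are conditional on the history, we show that the busy-period rate is the \emph{best} possible in the CL model. We know of no earlier result on this conditional problem.

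\subsection{Beyond Bitcoin}
Our question is one of performative prediction \cite{Perdomo}, where a forecast changes the outcome it forecasts. See \cite{MD} for the statistical cost of coverage guarantees in that setting. In our model all parameters are known and the obstacle is capacity. The results apply equally to any server with Poisson batches and a steady stream of small jobs that quotes lead times from its current state.

\subsection{Paper overview}
Section \ref{sec:model} defines the model and states the results for fixed fees. Section \ref{sec:general} states those for arbitrary mechanisms. The proofs are in Sections \ref{sec:prooffixed} and \ref{sec:proofmain}, respectively. Section \ref{sec:num} gives numerical values and Section \ref{sec:concl} concludes.

\section{Fee estimators in the Cram\'er-Lundberg (CL) model}\label{sec:model}
Blocks have size 1 and are found by a Poisson process $Z$ of rate 1, with natural filtration $(\F_t)$. We write $Z(s,t]=Z(t)-Z(s)$. A \emph{user} is a pair $u=(s,z)$ of an arrival time $s\ge0$ and a label $z\in[0,c)$. The \emph{weight} of a set of users is its Lebesgue measure, so weight arrives at rate $c$. The mempool is empty at time 0.

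A \emph{fixed-fee rule} gives user $u$ a real fee $\phi(u)$, which is a measurable function of $u$ and of the block history up to time $s$. One user is \emph{ahead} of another if its fee is higher. Ties are broken in favour of earlier arrival, and then by label. A user is confirmed by the first block just before which the pending weight ahead of it is less than 1. The time from arrival to confirmation is $T(u)\in(0,\infty]$.

The labels are divided into classes $1,\dots,\nu$ of measures $c_1,\dots,c_\nu>0$. The \emph{promise} to class $k$ consists of a non-decreasing function $f_k:[0,\infty]\to[0,\infty]$ and a number $\delta_k$. It is \emph{kept} if
\begin{equation}\label{eq:promise}
\expec[f_k(T(u))\mid\F_s]\le\delta_k\quad\text{a.s., for almost every user $u=(s,z)$ of class $k$.}
\end{equation}
To exclude empty promises, we assume that $f_k(t)>\delta_k$ for some finite $t$. The choice $f_k(t)=t$ bounds the mean. The choice $f_k(t)=\ind\{t>d\}$ and $\delta_k=\delta<1$ is the \emph{deadline promise} $(d,\delta)$, and we call $u$ \emph{late} if $T(u)>d$.

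The conditioning in \eqref{eq:promise} expresses that the quote is valid for the mempool the user actually faces and for the fee actually quoted. Since $T(u)$ is computed with all users following the rule, the effect of the estimator on the traffic is included.

A \emph{depth vector} is a vector $\by\in[0,\infty)^\nu$ with $\min_ky_k=0$. If each class $j$ is inserted at depth $y_j$ below the top of the mempool, a transaction at depth $y$ is overtaken at rate
\[
\gamma(y)=\sum_{j=1}^\nu c_j\ind\{y_j\le y\}.
\]
Its depth thus follows a CL model with a level-dependent slope,
\begin{equation}\label{eq:flow}
\mathrm dY(t)=\gamma(Y(t))\,\mathrm dt-\mathrm dZ(t).
\end{equation}
Let $T_k(\by)=\inf\{t>0:Y(t)<0\}$ be the time to ruin from $Y(0)=y_k$.

\begin{theorem}[Feasible promises for fixed fees]\label{thm:fixed}
There is a fixed-fee rule that keeps all promises if and only if there is a depth vector $\by$ with
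\[
\expec[f_k(T_k(\by))]\le\delta_k,\qquad k=1,\dots,\nu.
\]
\end{theorem}

A search over all history-dependent estimators is thereby reduced to $\nu-1$ real parameters. For one class no parameter is left: each user outbids all earlier ones.

\begin{corollary}[One deadline]\label{cor:one}
A fixed-fee rule can keep the promise $(d,\delta)$ to all users if and only if
\begin{equation}\label{eq:dfix}
\delta\ge\delta_{\mathrm{fix}}(c,d):=\expec\Big[\Big(1-\frac{Z(d)}{cd}\Big)^+\Big].
\end{equation}
For fixed $c<1$ and $d\to\infty$, $\delta_{\mathrm{fix}}(c,d)$ is of order $d^{-3/2}e^{-Id}$, where $I=1-c+c\log c$.
\end{corollary}

\begin{remark}[Partial adoption]\label{rem:partial}
Suppose that there is also deterministic background traffic with bounded fees, as in the bucket model of \cite{GSKR}. Theorem \ref{thm:fixed} is then unchanged, with $c$ the load of the users who follow the estimator. The proof of necessity counts only these users and is unaffected when others take block space. For sufficiency, all quotes can be placed above the background fees.
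\end{remark}

\section{Limiting results for arbitrary mechanisms}\label{sec:general}
A \emph{schedule} assigns to every user a confirmation time $T(u)\in(0,\infty]$, jointly measurable in $u$ and the block path. We require that $s+T(u)$ is a stopping time, that it is a block epoch when finite, and that every block confirms weight at most 1. This covers fixed fees, fee bumping, and any other non-anticipating rule for building blocks. Let $\delta^*(c,d)$ be the infimum of the $\delta$ for which some schedule keeps the promise $(d,\delta)$ to all users.

For $0<c<1$, put
\begin{equation}\label{eq:constants}
\theta=\log\frac1c,\qquad I=1-c-c\theta,\qquad
\kappa=\min_{x>0}\Big(\theta x+\frac{c\pi^2}{6x^2}\Big)=\frac12\big(9\pi^2c\,\theta^2\big)^{1/3}.
\end{equation}

\begin{theorem}[Optimal miss probability over all schedules]\label{thm:main}
For fixed $0<c<1$ and $d\to\infty$,
\[
\log\delta^*(c,d)=-Id-(\kappa+o(1))\,d^{1/3}.
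\]
In particular, $\delta_{\mathrm{fix}}(c,d)/\delta^*(c,d)=\exp((\kappa+o(1))d^{1/3})$.
\end{theorem}

The next standard bound shows how much easier it is to be right only on average over the mempool, as an estimator based on past confirmation times aims to be.

\begin{proposition}[Unconditional promises]\label{prop:fcfs}
Let $c<1$ and let $\rho>0$ solve $c\rho=1-e^{-\rho}$. If all users pay the same fee, then $\prob[T(u)>d]\le e^{-c\rho d}$ for every $u$.
\end{proposition}

As $c\uparrow1$ we have $c\rho\sim2(1-c)$, whereas $I\sim(1-c)^2/2$. The best conditional exponent is thus quadratic in the spare capacity, while an exponent linear in it is attainable on average.

\begin{remark}[Where the constant comes from]\label{rem:heur}
The following heuristic guides the proof. If blocks keep coming at a rate just below $c$, some users must be late. They may only be late when the $d$ time units after their arrival were unlikely, given the past. The hardest block paths are therefore those on which no window of length $d$ is more unlikely than necessary.

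A window with $cd-w$ blocks has probability about $e^{-Id-\theta w}$. Now cut the path into periods of length $d$ and draw these above one another, at distance $w$. No window is short of more than $w$ blocks precisely when the curves do not cross. Keeping many such curves apart costs a factor $\exp(-cd\pi^2/(6w^2))$ per curve. Taking $w=xd^{1/3}$ gives the minimisation in \eqref{eq:constants}.
\end{remark}

\section{Promises under fixed fees}\label{sec:prooffixed}
\subsection{Proof of Theorem \ref{thm:fixed} -- Necessity}
Fix a rule that keeps all promises. For $u=(s,z)$ and $t\ge s$, let $Y_u(t)$ be the pending weight ahead of $u$ at time $t$. It is continuous and non-decreasing between blocks, and drops by at most 1 at a block. Let $a_k$ be the essential supremum of the entry depth $Y_u(s)$ over users of class $k$ and block paths.

\paragraph{Entry depths are bounded.}
If $Y_u(s)\ge j$, none of the next $j$ blocks confirms $u$. Choose $t<\infty$ with $f_k(t)>\delta_k$. If $a_k>j$, the promise gives $f_k(t)\prob[Z(t)\le j]\le\delta_k$, which fails for large $j$. So each $a_k$ is finite. Put $a=\min_ka_k$ and $y_k=a_k-a$.

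\paragraph{A deep user is overtaken.}
A user who arrives at time $t$ and is placed behind $u$ has entry depth at least $Y_u(t)$. Hence, almost surely, almost all users of class $j$ who arrive while $Y_u(t)>a_j$ are placed ahead of $u$. Between blocks we obtain
\begin{equation}\label{eq:overtake}
Y_u'(t)\ge\sum_jc_j\ind\{Y_u(t)>a_j\}\quad\text{for almost every }t.
\end{equation}
Suppose that $u$ is pending at time $r$ and $Y_u(r)>a_k$. Start \eqref{eq:flow} at time $r$ from $y_k$, with the same blocks. The difference $Y_u-a-Y$ is positive at time $r$. While it is positive, it does not decrease between blocks, by \eqref{eq:overtake}, and it does not decrease at a block either. Thus $Y_u>Y$ until ruin. Just before each block that precedes ruin we have $Y\ge1$, so $u$ is not confirmed before ruin.

\paragraph{Some users become deep at once.}
Fix $k$ and $\varepsilon>0$. We claim that
\begin{equation}\label{eq:deep}
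Z(s,s+\varepsilon]=0\quad\text{and}\quad Y_u(s+\varepsilon)>a_k
\end{equation}
holds on a set of positive measure of pairs consisting of a user of class $k$ and a path. Suppose not. Entry depths do not depend on future blocks, so a set of pairs $(u_0,\omega)$ of positive measure satisfies
\[
Y_{u_0}(s_0)>a_k-c_k\varepsilon/2,\qquad Z(s_0,s_0+2\varepsilon]=0,
\]
where $u_0$ is of class $k$ and arrives at $s_0$. By Fubini's theorem, we can choose such a pair so that, on $\omega$, \eqref{eq:deep} fails for $u_0$ and for almost every user of class $k$.

Let $U$ be the set of users of class $k$ who arrive in $(s_0,s_0+\varepsilon]$. It has weight $c_k\varepsilon$. Since $Y_{u_0}(s_0+\varepsilon)\le a_k$, less than half of $U$ is ahead of $u_0$. Every user $u=(s,z)$ in the lower half of $U$ is therefore behind $u_0$, and
\[
Y_u(s+\varepsilon)\ge Y_{u_0}(s_0)+c_k\varepsilon/2>a_k.
\]
These users have positive weight and satisfy \eqref{eq:deep}, a contradiction.

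\paragraph{Combining the steps.}
On the event $Z(s,s+\varepsilon]=0$, the value of $Y_u(s+\varepsilon)$ is determined by the history up to $s$. So for a set of users and histories of positive measure, \eqref{eq:deep} has conditional probability $e^{-\varepsilon}$. The second step with $r=s+\varepsilon$ then gives
$\delta_k\ge e^{-\varepsilon}\expec[f_k(T_k(\by))]$. Let $\varepsilon\downarrow0$. \qed

\begin{remark}[Finitely many fee levels]
If only $M$ fee levels are used and no block is found in $[0,t]$, some level collects weight at least $ct/M$. As ties are broken by arrival time, entry depths are then unbounded. By the first step, such a rule cannot keep the promises, however small the load is.
\end{remark}

\subsection{Proof of Theorem \ref{thm:fixed} -- Sufficiency}
Fix a depth vector $\by$. Since $\gamma$ is a positive step function on $[0,\infty)$, solutions of \eqref{eq:flow} there are unique forwards and backwards in time, and distinct solutions keep their order.

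For a user $u=(s,z)$ of class $k$, let $V_u$ be the solution with $V_u(s)=y_k$. We call $V_u$ its \emph{virtual depth}, and call $u$ \emph{virtually pending} from time $s$ until $V_u$ is ruined. Follow $V_u$ backwards from $s$ until it reaches 0, at time $\beta(u)$, with no blocks at negative times. This time is finite and depends only on the history up to $s$. Set $\phi(u)=\psi(\beta(u))$, where $\psi$ is any bounded, positive, strictly increasing function.

If $u$ and $u'$ are virtually pending and $V_u<V_{u'}$, then $V_u$ reaches 0 first when time runs backwards, so $\phi(u)>\phi(u')$. Hence all virtually pending users ahead of $u$ have virtual depth at most $V_u$.

Next, every interval of virtual depths carries weight at most its length. Indeed, between blocks the weight between two solutions $V<V'$ grows at rate $\gamma(V')-\gamma(V)$ for almost all times, as does their distance. The weight between 0 and $V$ grows at rate $\gamma(V)$, as does $V$. A block only translates the depths and removes the negative ones.

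It follows by induction over the blocks that every pending user is virtually pending. For if this holds just before a block, a user with $V_u<1$ has pending weight less than 1 ahead of it and is confirmed. So $T(u)$ is at most the time to ruin of $V_u$, which is independent of $\F_s$ and distributed as $T_k(\by)$. \qed

\subsection{Proofs of Corollary \ref{cor:one} and Proposition \ref{prop:fcfs}}
From now on, let $X(t)=ct-Z(t)$. For $c<1$, let $\prob_0$ be the law under which $Z$ has rate $c$. Its density with respect to $\prob$ on $\F_t$ is $c^{Z(t)}e^{(1-c)t}=e^{It+\theta X(t)}$. For $E\in\F_{s+d}$ this gives
\begin{equation}\label{eq:tilt}
\prob[E\mid\F_s]=e^{-Id}\,\expec_0\big[e^{-\theta(X(s+d)-X(s))}\ind_E\mid\F_s\big].
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:one}]
For one class, $\by=0$ and $Y=X$. The ballot theorem \cite{Takacs} states that, given $Z(d)$, the process $X$ stays non-negative on $[0,d]$ with probability $(1-Z(d)/(cd))^+$. With Theorem \ref{thm:fixed} this proves \eqref{eq:dfix}. By \eqref{eq:tilt},
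\[
\delta_{\mathrm{fix}}(c,d)=\frac{e^{-Id}}{cd}\,\expec_0\big[X(d)^+e^{-\theta X(d)}\big].
\]
By Stirling's formula, all atoms of $X(d)$ have $\prob_0$-mass $O(d^{-1/2})$, and the atom in $[1,2)$ has mass of exactly this order.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fcfs}]
With equal fees the order is FCFS. A user arriving at $s$ has weight $\sup_{v\le s}(X(s)-X(v))$ ahead of it, and is late only if $Z(s,s+d]$ is at most this weight. In that case $\sup_{v\le s+d}(X(s+d)-X(v))\ge cd$. Reverse time and apply Doob's inequality to the martingale $e^{\rho X(t)}$.
\end{proof}

\section{The cube-root law for arbitrary mechanisms}\label{sec:proofmain}
\subsection{Proof overview}
Throughout, $c\in(0,1)$ is fixed, $d$ is large and $\ell=d^{1/3}$. For the lower bound on $\delta^*$, Section \ref{sec:lower} constructs a law of the block process along the lines of Remark \ref{rem:heur} and applies the following lemma.

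\begin{lemma}[Change of measure]\label{lem:com}
Suppose that a schedule keeps the promise $(d,\delta)$. Let $\Q$ be a law for $Z$ that has a density $\LR_t$ with respect to $\prob$ on each $\F_t$, and let $\limsup_{t\to\infty}\expec_\Q[Z(t)]/t\le c'$. Then, for every $K>0$,
\[
1-\frac{c'}c\le K\delta+\limsup_{s\to\infty}\expec\big[(\LR_{s+d}-K\LR_s)^+\big]
\le K\delta+\limsup_{s\to\infty}\Q[\LR_{s+d}>K\LR_s].
\]
\end{lemma}
\begin{proof}
The late users who arrive in $[0,t]$ have weight at least $ct-Z(t+d)$. Lateness of $u=(s,z)$ is an event in $\F_{s+d}$, so
\[
\Q[u\text{ late}]\le K\expec[\LR_s\ind\{u\text{ late}\}]+\expec[(\LR_{s+d}-K\LR_s)^+].
\]
For almost every $u$ the first term is at most $K\delta$, by conditioning on $\F_s$. Integrate over these users, divide by $ct$ and let $t\to\infty$.
\end{proof}

For the upper bound, Section \ref{sec:score} constructs a $\prob_0$-martingale that grows when consecutive periods of the path stay close. Section \ref{sec:schedule} defines a schedule that holds back a small fraction of the users. It lets them miss their deadline when this martingale and the block count together show that their window was unlikely. Section \ref{sec:ordinary} shows that the space so freed protects all other users.

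\subsection{Proof of Theorem \ref{thm:main} -- Lower bound}\label{sec:lower}
We use the formula of Karlin and McGregor \cite{KM}: for independent Brownian motions killed on leaving an interval, the transition density restricted to the event of no collision is the determinant of the one-particle transition densities.

\begin{lemma}[Non-colliding bridges]\label{lem:bridges}
Let $B_0,\dots,B_{m-1}$ be independent Brownian bridges from 0 to 0 of duration $\tau\ge1$. The probability that the paths $a+\frac12+B_a$ stay in $(0,m)$ and never meet is at least $\exp(-(m+2)\pi^2\tau/6)$.
\end{lemma}
\begin{proof}
The probability equals $(2\pi\tau)^{m/2}$ times the determinant of the matrix
\[
\sum_{k\ge1}e^{-\tau\pi^2k^2/(2m^2)}\,v_kv_k^{\top},\qquad
v_k=\Big(\sqrt{2/m}\,\sin\frac{\pi k(a+1/2)}m\Big)_{a=0}^{m-1}.
\]
All terms are positive semidefinite, so dropping those with $k>m$ does not increase the determinant. The vectors $v_1,\dots,v_m$ are orthogonal and have norm at least 1. It remains to note that $\sum_{k\le m}k^2/(2m^2)\le(m+2)/6$.
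\end{proof}

\paragraph{The law $\Q$.}
Fix $m\in\mathbb N$ and $x,\varepsilon>0$, and put $w=x\ell$. Choose an integer $L\sim d^{1/6}$ with $L\equiv1\pmod m$. Let $h=d/L$ and $r=\lfloor ch\rfloor-1$. \emph{Piece} $i\ge0$ is the interval $(ih,(i+1)h]$, and we set
\[
U_i(v)=Z(ih,(i+v)h]-rv,\qquad 0\le v\le1.
\]
For each $i\ge0$ divisible by $m$, the pieces $i+aL$, $0\le a<m$, form a \emph{cell} $\cell$, and $a$ is the \emph{row} of the piece. The row of piece $j$ is $j\bmod m$. So the cells are disjoint and cover all pieces $j\ge mL$.

Let $E_\cell$ be the event that each piece of $\cell$ contains exactly $r$ blocks and that, on all of $[0,1]$,
\[
U_i>-\tfrac w2-\varepsilon\ell,\qquad
U_{i+(a+1)L}-U_{i+aL}>-w-2\varepsilon\ell\ \ (0\le a\le m-2),\qquad
U_{i+(m-1)L}<\tfrac w2+\varepsilon\ell.
\]
Given $r$ blocks in piece $j$, their positions are independent and uniform. The theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} then couples $U_j$ with a standard Brownian bridge $B$ so that $\sup|U_j-\sqrt rB|>C\log r+y$ has probability at most $Ce^{-y/C}$ for all $y>0$, with $C$ an absolute constant.

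Apply Lemma \ref{lem:bridges} with $\tau=r/w^2$, which is of order $d^{1/6}$. A coupling error above $\varepsilon\ell$ has probability exponentially small in $\ell$, which is negligible against the bound of the lemma. Under $\prob_0$, a piece contains exactly $r$ blocks with probability of order $h^{-1/2}$. Therefore
\begin{equation}\label{eq:Lambda}
\Lambda:=-\log\prob_0[E_\cell]\le(1+o(1))\frac{(m+2)\pi^2ch}{6w^2}=O(d^{1/6}).
\end{equation}
Let $\Q$ be obtained from $\prob_0$ by conditioning each cell on its event $E_\cell$. The cells remain independent, and the long-run block rate is $c'=r/h\le c-1/h$. The density of $\Q$ is
\[
\LR_t=e^{It+\theta X(t)}\prod_\cell M^\cell_t,\qquad M^\cell_t=\frac{\prob_0[E_\cell\mid\F_t]}{\prob_0[E_\cell]}.
\]

\paragraph{The density on a window.}
Let $s=(j+v)h\ge md$ with $j$ an integer and $0\le v<1$. Under $\Q$,
\begin{equation}\label{eq:window}
X(s+d)-X(s)=cd-Lr+U_j(v)-U_{j+L}(v)\le2L+w+2\varepsilon\ell.
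\end{equation}
This also holds when piece $j$ is in the last row of its cell, because piece $j+L$ is then in the first row of another.

Next, $\log M^\cell_t\le\Lambda$ and $\Q[\log M^\cell_t<-y]\le e^{-y}$ for $y>0$. So every increment of $\log M^\cell$ has norm $\|\cdot\|_{24}=O(d^{1/6})$ under $\Q$. The process $M^\cell$ changes only during the pieces of $\cell$. The law of its logarithmic increment over a whole piece depends only on the row, and the $m$ increments of a cell add up to $\Lambda$.

The window $(s,s+d]$ consists of $L-1$ consecutive whole pieces and two remainders. The whole pieces lie in distinct cells, and their rows run cyclically through $0,\dots,m-1$. Their increments are therefore independent, with total mean $L\Lambda/m+O(d^{1/6})$. The Marcinkiewicz--Zygmund inequality gives
\[
\Big\|\sum_\cell\log\frac{M^\cell_{s+d}}{M^\cell_s}-\frac{L\Lambda}m\Big\|_{24}=O(\sqrt L\,d^{1/6})=O(d^{1/4}).
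\]
By Markov's inequality, this deviation exceeds $\varepsilon\ell$ with probability $O(d^{-2})$, uniformly in $s$. With \eqref{eq:Lambda} and \eqref{eq:window}, we find $\Q[\LR_{s+d}>K\LR_s]=O(d^{-2})$ for
\[
\log K=Id+\ell\Big(\theta x+\Big(1+\frac2m\Big)\frac{c\pi^2}{6x^2}+(2\theta+2)\varepsilon\Big).
\]
Lemma \ref{lem:com} yields $1/(ch)\le K\delta^*+O(d^{-2})$, so $\delta^*\ge1/(Kd)$ for large $d$. Take $x$ to be the minimiser in \eqref{eq:constants}, and let $d\to\infty$, then $m\to\infty$ and $\varepsilon\downarrow0$. This proves $\log\delta^*\ge-Id-(\kappa+o(1))\ell$. \qed

\subsection{Proof of Theorem \ref{thm:main} -- A score for the upper bound}\label{sec:score}
Fix $0<\kappa_1<\kappa_2<\kappa$. We now use a different grid. Let
\[
q=\Big\lceil\frac{\ell}{\log d}\Big\rceil,\qquad p=d+q,\qquad L=\Big\lceil\frac{\ell}{\log^2d}\Big\rceil,\qquad h=\frac pL,\qquad\lambda=\frac\ell L\sim\log^2d,
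\]
and let $m\sim\log^5d$ be an odd integer. Note that $h\sim\lambda\ell^2$. Piece $i\ge0$ is $J_i=(ih,(i+1)h]$. We group the pieces into consecutive \emph{bands} of $mL$ pieces. Each band splits into $L$ \emph{cells} of the form $\cell=\{i,i+L,\dots,i+(m-1)L\}$. Define
\[
G(v)=X(v+p)-X(v),\qquad\bar G_i=\frac1h\int_{J_i}G(v)\,\mathrm dv,\qquad g_i=\sup_{J_i}G-\bar G_i\ge0.
\]
For $0\le v\le h$ we have $G(ih+v)-G(ih)=Z(ih,ih+v]-Z(ih+p,ih+p+v]$. So $g_i$ depends only on the blocks in pieces $i$ and $i+L$. The variables
\[
\Sigma_\cell=\sum_{a=0}^{m-2}g_{i+aL},\qquad V_\cell=\exp\Big(\frac{m\kappa_2\ell-\theta\Sigma_\cell}L\Big)\le e^{m\kappa_2\lambda}
\]
therefore depend only on the blocks in $\cell$.

\begin{lemma}[Closely packed walks are unlikely]\label{lem:V}
For large $d$, $\expec_0[V_\cell]\le1$.
\end{lemma}
\begin{proof}
Let $Z_1,\dots,Z_m$ be the counting processes of the pieces of $\cell$. Under $\prob_0$ they are independent Poisson processes of rate $c$ on $[0,h]$. Fix $\varepsilon>0$ with $\kappa_2+2\theta\varepsilon<\kappa$. Put $k_a=1+\max(Z_a-Z_{a+1})$ for $a<m$, and $k_m=\lceil\varepsilon m\ell\rceil$. Then
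\begin{equation}\label{eq:Sigma}
\Sigma_\cell=\sum_{a<m}(k_a-1)-\frac1h\int_0^h(Z_1-Z_m)(v)\,\mathrm dv.
\end{equation}

Two events contribute $o(1)$ to $\expec_0[V_\cell]$. The first is $\{\theta\Sigma_\cell>m\kappa\ell\}$, on which $V_\cell\le e^{-m\lambda(\kappa-\kappa_2)}$. The second is $\{\max|Z_1-Z_m|\ge k_m\}$. As $k_m=o(h)$, the exponential maximal inequality bounds its probability by $2e^{-k_m^2/(8h)}$, and $k_m^2/h\sim\varepsilon^2m^2/\lambda$ is of larger order than $m\lambda$.

Outside these events, put $S=k_1+\dots+k_m=xm\ell$. By \eqref{eq:Sigma}, $\Sigma_\cell\ge S-2k_m-m$. Hence $\varepsilon\le x=O(1)$ and
\begin{equation}\label{eq:Vbound}
V_\cell\le\exp\big(m\lambda(\kappa_2-\theta x+2\theta\varepsilon+o(1))\big).
\end{equation}
Fix a possible value of $(k_1,\dots,k_{m-1})$. Place $m$ walkers on the cycle $\mathbb Z/S\mathbb Z$ with successive gaps $k_1,\dots,k_m$, and move walker $a$ according to $Z_a$. If this value occurs and the two events do not, the walkers never collide.

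Let $P$ be the transition matrix of one walker over time $h$. The probability of no collision and a given final set of positions is the absolute value of an $m\times m$ minor of $P$. This is the argument of \cite{KM}: in the expansion of the minor, colliding paths cancel in pairs when two walkers are exchanged after the first collision. The remaining paths preserve the cyclic order, and all have the same sign because $m$ is odd.

A minor is at most the product of the $m$ largest singular values. The matrix $P$ is circulant, with singular values $\exp(-ch(1-\cos(2\pi j/S)))$, $j\in\mathbb Z/S\mathbb Z$. The probability of no collision is thus at most
\[
S^m\exp\Big(-ch\sum_{|j|\le(m-1)/2}\Big(1-\cos\frac{2\pi j}S\Big)\Big)
=\exp\Big(-m\lambda\Big(\frac{c\pi^2}{6x^2}+o(1)\Big)\Big).
\]
There are at most $d^m=e^{o(m\lambda)}$ possible values of $(k_1,\dots,k_{m-1})$. By \eqref{eq:Vbound} and \eqref{eq:constants}, together they contribute at most $\exp(m\lambda(\kappa_2+2\theta\varepsilon-\kappa+o(1)))=o(1)$.
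\end{proof}

For a piece $i$ in a cell $\cell$, define the \emph{score}
\[
\xi_i=\log\frac{\expec_0[1+V_\cell\mid\F_{(i+1)h}]}{\expec_0[1+V_\cell\mid\F_{ih}]}.
\]
The conditional expectations are defined on every path by integrating out the later pieces of $\cell$. For large $d$,
\begin{equation}\label{eq:xi}
\expec_0[e^{\xi_i}\mid\F_{ih}]=1,\qquad|\xi_i|\le m\kappa\lambda.
\end{equation}
The scores of a cell telescope, so by Lemma \ref{lem:V} their sum is at least $\log(1+V_\cell)-\log2$. With $\hat g_i=\min(g_i,m\kappa\ell/\theta)$, it follows that
\begin{equation}\label{eq:cell}
\sum_{i\in\cell}\big(L\xi_i+\theta\hat g_i\big)\ge m\kappa_2\ell-L.
\end{equation}
Here we use $1+V_\cell\ge V_\cell$ if no $g_i$ is truncated, and $1+V_\cell\ge1$ otherwise.

\subsection{Proof of Theorem \ref{thm:main} -- The schedule}\label{sec:schedule}
Let $\mu(s)$ be the sum of the scores of the pieces contained in $(s,s+d-d^{4/5}]$. By \eqref{eq:xi}, $\expec_0[e^{\mu(s)}\mid\F_s]=1$ and $|\mu(s)|\le m\kappa\ell$. Put
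\[
n=\Big\lfloor cd-\frac{\kappa_1\ell}\theta\Big\rfloor,\qquad W=cd-n,\qquad n(s)=n+q\Big\lfloor\frac{\mu(s)^+}{\theta q}\Big\rfloor,\qquad\eta=d^{-1/100}.
\]
Then $\theta W=\kappa_1\ell+O(1)$. Moreover, $n(s)\in\{n+jq:0\le j<R\}$, where $R=2+\lfloor m\kappa\ell/(\theta q)\rfloor=O(\log^6d)$.

Users with label below $\eta$ are \emph{reserve users}, and the others are \emph{ordinary}. For bookkeeping, run an auxiliary LCFS queue that receives only the reserve users and serves weight up to $1/R$ at each block. A user arriving at $s$ is served in this queue by the $b(s)$-th block after $s$. Here $b(s)$ is the least $b\ge1$ with $\eta\tau_b<b/R$, and $\tau_b$ is the time from $s$ to the $b$-th block. The schedule is as follows.
\begin{enumerate}
\item A reserve user arriving at $s$ is confirmed by the $(b(s)+n)$-th block after $s$, if that block is found by time $s+d-d^{4/5}$.
\item Otherwise it is confirmed by the $(b(s)+n(s))$-th block after $s$, if that block is found by time $s+d$. Failing this, it is never confirmed.
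\item The remaining space in each block goes to the pending ordinary users of age at most $d$, oldest first.
\end{enumerate}
This is non-anticipating, since $n(s)$ is known at time $s+d-d^{4/5}$. It respects the block size, since the reserve users in block number $i$ were served in the auxiliary queue by one of the $R$ blocks $i-n-jq$.

\begin{lemma}[Reserve users]\label{lem:reserve}
Uniformly over reserve users and histories, $\prob[u\text{ late}\mid\F_s]\le\exp(-Id-\kappa_1\ell+o(\ell))$.
\end{lemma}
\begin{proof}
If $u$ is late, then $Z(s,s+d]<b(s)+n(s)$. So $\theta(X(s+d)-X(s))\ge\theta W-\mu(s)^+-\theta b(s)$, and \eqref{eq:tilt} gives
\[
\prob[u\text{ late}\mid\F_s]\le e^{-Id-\theta W}\,\expec_0\big[e^{\mu(s)^++\theta b(s)}\mid\F_s\big].
\]
By Chernoff's bound, for all $k\ge1$ and large $d$,
\[
\prob_0[b(s)>k\mid\F_s]\le\prob_0[\tau_k\ge k/(R\eta)]\le2^ke^{-ck/(2R\eta)}\le\exp(-kd^{1/200}).
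\]
Splitting according to whether $b(s)\le q$, the expectation is at most
\[
2e^{\theta q}+e^{m\kappa\ell}\sum_{k\ge q}\exp\big(\theta(k+1)-kd^{1/200}\big)=e^{o(\ell)}.\qedhere
\]
\end{proof}

\begin{lemma}[Ordinary users]\label{lem:ordinary}
For large $d$, the following holds on every block path. If an ordinary user arriving at $s$ is late, and $t=s+d$, then
\[
X(t)-X(s)\ge-W\qquad\text{and}\qquad\sup_{s\le v\le t}|X(v)-X(t)|>d^{0.7}.
\]
\end{lemma}
\begin{proof}
See Section \ref{sec:ordinary}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
By Lemma \ref{lem:ordinary} and \eqref{eq:tilt}, an ordinary user is late with conditional probability at most
\[
e^{-Id+\theta W}\,\prob_0\Big[\sup_{v\le d}|X(v)|>d^{0.7}/2\Big]\le2\exp\big(-Id+\theta W-d^{0.4}/16\big),
\]
where we used the exponential maximal inequality. For large $d$ this is below the bound of Lemma \ref{lem:reserve}. Hence $\log\delta^*\le-Id-\kappa_1\ell+o(\ell)$ for every $\kappa_1<\kappa$.
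\end{proof}

\subsection{Proof of Lemma \ref{lem:ordinary} -- Ordinary users}\label{sec:ordinary}
The argument is deterministic, and all error terms are uniform in $s$ and the path. Write $\tilde X=X-X(t)$ and $c_o=c-\eta$. Let $\A$ consist of all negative times and all times $s'\ge0$ such that the reserve users arriving at $s'$ are late. We write $|\cdot|$ for length. By the definition of the schedule,
\begin{equation}\label{eq:notA}
X(s'+d)-X(s')\le W\qquad\text{for }s'\notin\A.
\end{equation}

\paragraph{Step 1: a balance inequality.}
Let $B(v)\le c_od$ be the weight of the pending ordinary users of age at most $d$ at time $v$, after any block found at $v$. Our user is late, so all ordinary users arriving in $(s,t]$ are pending at time $t$, and $B(t)=c_od$. Let $v_0\in[0,s]$ be the last zero of $B$ before $t$. All blocks in $(v_0,t]$ are full. If $H(v,t]$ is the reserve weight confirmed in $(v,t]$, then
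\[
c_od-B(v)\le c_o(t-v)-Z(v,t]+H(v,t],\qquad v_0\le v\le t.
\]
The users counted in $H(v,t]$ arrived either in $(v-d,s]\setminus\A$ or after $s$. The interval $(v-d,s]$ has length $t-v$. Let $H_0$ be the reserve weight that arrives after $s$ and is confirmed by time $t$. Then
\[
c_od-B(v)+\eta|\A\cap(v-d,s]|\le-\tilde X(v)+H_0.
\]
Taking $v=s$ gives $Z(s,t]\le n+W+H_0$. The users counted in $H_0$ were served in the auxiliary queue by one of the first $(Z(s,t]-n)^+$ blocks after $s$. So $H_0\le(W+H_0)/R$, and $H_0\le W$ because $R\ge2$. We conclude that
\begin{equation}\label{eq:balance}
\tilde X(v)+\eta|\A\cap(v-d,s]|\le W\quad(v_0\le v\le t),\qquad\tilde X(v_0)\le W-c_od.
\end{equation}
The case $v=s$ is the first assertion of the lemma. For the second, assume to the contrary that $|\tilde X|\le d^{0.7}$ on $[s,t]$.

\paragraph{Step 2: the past is nearly flat and has few late reserve users.}
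For an integer $1\le k\le d^{0.4}$, put $D_k=(d^{0.7}+(k+1)W)/\eta=o(d^{3/4})$. We claim that
\begin{equation}\label{eq:flat}
v_0<t-kd,\qquad|\A\cap(t-kd,s]|\le D_k,\qquad-4D_k\le\tilde X\le W\ \text{ on }[t-kd,t].
\end{equation}
Call $v\in[t-kd,t]$ \emph{anchored} if none of the points $v+jd\le s$, $j=0,1,\dots$, lies in $\A$. By \eqref{eq:notA}, an anchored point satisfies $\tilde X(v)\ge-d^{0.7}-kW$.

Let $v\ge v_0$ be anchored. Then \eqref{eq:balance} gives $|\A\cap(v-d,s]|\le D_k$. Since $X$ increases at rate at most 1, we have $\tilde X\ge-4D_k$ at all non-negative times in $[v-3D_k,v]$. The last inequality in \eqref{eq:balance} then forces $v_0<v-3D_k$.

Suppose also that $v-3D_k>t-kd$. The interval $[v-3D_k,v-D_k]$ lies in $(v-d,v]$, and its translates by multiples of $d$ are disjoint. Its non-anchored points therefore have total length at most $D_k$. So it contains an anchored point, which exceeds $v_0$.

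Start from the anchored point $t$ and repeat this step. After finitely many steps we reach an anchored point $v\le t-kd+3D_k$. The bounds obtained along the way, together with \eqref{eq:balance}, prove \eqref{eq:flat}.

We use \eqref{eq:flat} with $k_*=\lfloor d^{0.4}\rfloor$ and with $k=m+3$. For large $d$ it gives
\begin{equation}\label{eq:flat2}
\begin{gathered}
|\A\cap(t-k_*d,s]|\le d^{3/4},\qquad-d^{3/4}\le\tilde X\le W\ \text{ on }[t-k_*d,t],\\
\tilde X\ge-d^{0.72}\ \text{ on }[t-(m+3)d,t].
\end{gathered}
\end{equation}
Let $(\alpha,\beta]$ be the union of all bands contained in $(t-k_*d,t-2d]$, so that $\beta\ge t-(m+3)d$. It consists of $N\sim d^{0.4}L$ pieces, and $N\ell\sim d^{16/15}/\log^2d$. Put $\Xi_i=\xi_i+\dots+\xi_{i+L-1}$. We derive incompatible bounds on
\[
\Gamma=\sum_{i:\,J_i\subset(\alpha,\beta]}\big(\theta\bar G_i+\theta\hat g_i+\Xi_i\big).
\]

\paragraph{Step 3: a lower bound on $\Gamma$.}
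By \eqref{eq:flat2},
\[
\sum_i\bar G_i=\frac1h\Big(\int_\beta^{\beta+p}\tilde X-\int_\alpha^{\alpha+p}\tilde X\Big)\ge-L(d^{0.72}+W)=-o(N\ell).
\]
By \eqref{eq:xi}, $\sum_i\Xi_i=L\sum_i\xi_i+O(L^2m\lambda)$, and the error is $o(N\ell)$. Summing \eqref{eq:cell} over the $N/m$ cells now gives
\begin{equation}\label{eq:Gammalow}
\Gamma\ge(\kappa_2-o(1))N\ell.
\end{equation}

\paragraph{Step 4: an upper bound on $\Gamma$.}
Let $s'\in(\alpha,\beta+q]\setminus\A$. We first show that $Z(s',s'+d]\ge n(s')$. This is clear if the reserve users arriving at $s'$ are confirmed under rule 2. Under rule 1, at least $n$ blocks are found in $(s',s'+d-d^{4/5}]$. By \eqref{eq:flat2}, the rest of the window contains at least $cd^{4/5}-2d^{3/4}\ge Rq$ more. In both cases,
\begin{equation}\label{eq:noalarm}
\theta(X(s'+d)-X(s'))+\mu(s')\le\theta W+\theta q.
\end{equation}

Call a piece $i$ in $(\alpha,\beta]$ \emph{bad} if $[v,v+q]\subset\A$ for some $v\in J_i$, and \emph{good} otherwise. If $i$ is good and $v\in J_i$, choose $s'\in[v,v+q]\setminus\A$. Then $(s',s'+d]\subset(v,v+p]$, so $G(v)\le X(s'+d)-X(s')+q$. The sums $\mu(s')$ and $\Xi_i$ differ in $O(d^{4/5}/h)$ terms, hence by $O(md^{2/15})=o(\ell)$. Taking the supremum over $v$ in \eqref{eq:noalarm}, every good piece satisfies
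\[
\theta\bar G_i+\theta\hat g_i+\Xi_i\le\theta\sup_{J_i}G+\Xi_i\le\kappa_1\ell+o(\ell).
\]

Since $q<h$, \eqref{eq:flat2} allows at most $2d^{3/4}/q$ bad pieces. On each of them, $\theta\hat g_i+\Xi_i\le2m\kappa\ell$. For $v\in(\alpha,\beta]$ we have $G(v)\le W+q$ if $v\notin\A$, by \eqref{eq:notA}, and $G(v)\le2d^{3/4}$ in any case. The total contribution of the bad pieces to $\Gamma$ is therefore at most
\[
O\big(m\ell d^{3/4}/q\big)+O\big(d^{3/2}/h\big)=o(N\ell).
\]
Thus $\Gamma\le(\kappa_1+o(1))N\ell$. As $\kappa_1<\kappa_2$, this contradicts \eqref{eq:Gammalow} for large $d$. \qed

\section{Numerical results}\label{sec:num}
Let $F$ be the distribution function of $Z(d)$. Equation \eqref{eq:dfix} can be written as $\delta_{\mathrm{fix}}=\max_{j\ge0}(F(j)-F(j-1)/c)$. The largest load at which fixed fees can keep the promise $(d,\delta)$ is therefore
\[
\bar c(d,\delta)=\min_{j:\,F(j)>\delta}\frac{F(j-1)}{F(j)-\delta}.
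\]
Table \ref{tab:cap} lists some values. One time unit corresponds to ten minutes.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}
$d$&3&4&5&6&10&20\\\hline
$\bar c(d,0.05)$&0.334&0.441&0.542&0.612&0.765&0.895
\end{tabular}
\caption{Largest load for which fixed fees can guarantee confirmation within $d$ block times with conditional probability 95\%.}
\label{tab:cap}
\end{table}

The promise used in \cite{GSKR} is $(5,0.05)$, and the largest slope reported there is $0.89$. By Remark \ref{rem:partial}, fixed fees can give this promise to at most about 61\% of such a load.

Lemma \ref{lem:com} gives a bound for all schedules. Take $\Q$ to be the Poisson law of rate $c'$, and let $\pi_j(a)=e^{-a}a^j/j!$. Then
\[
1-\frac{c'}c\le K\delta+\sum_{j\ge0}\big(\pi_j(c'd)-K\pi_j(d)\big)^+.
\]
The proof of the lemma does not use $c<1$. For $d=5$, $\delta=0.05$, $c'=0.38$ and $K=3.21$, the right-hand side is below $0.4645$. This forces $c<0.71$.

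Finally, at $c=0.89$ the exponents in Theorem \ref{thm:main} and Proposition \ref{prop:fcfs} are $I\approx0.0063$ and $c\rho\approx0.21$. As $\delta\downarrow0$, a conditional promise thus needs a deadline more than 30 times as long as an unconditional one, under every mechanism.

\section{Conclusion}\label{sec:concl}
In the CL model, a fee estimator that is right in every state of the mempool has a capacity of its own, which can be well below that of the chain. For fixed fees we determined the feasible promises exactly. They are described by a CL model whose slope depends on the depth in the mempool. For one long deadline and a fixed load below 1, arbitrary reordering leaves the exponential decay rate unchanged and improves the miss probability by a factor $\exp((\kappa+o(1))d^{1/3})$.

The schedule that attains this factor is an asymptotic construction, and we do not propose it for practical deadlines. Our results also concern only the order of the fees. They do not say how high the fees must be for users to follow the quotes voluntarily. That question, and the value of $\delta^*(c,d)$ for moderate $d$, are left open.

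\end{document}
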